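# Existence and topology of solutions for compactly perturbed generalized extended quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized extended nonlinear quasi-variational inequality of Thakur and Postolache in a Hilbert space. All data may also depend continuously on a compact image of the unknown, and this dependence need not be small. When it is frozen, we assume that the single-valued part satisfies Lipschitz conditions and a monotonicity inequality with modulus $\sigma$, and that the set-valued term $T$ is Hausdorff Lipschitz with constant $\zeta<\sigma$. Suppose that the values of $T$ admit, on a uniform neighborhood, a continuous near-best approximation with factor $\Lambda$. If $\Lambda\zeta<\sigma$, or if the values are compact, then a solution exists and the Čech cohomology of the solution set contains that of any value of $T$. If $\Lambda\zeta<\sigma$ and there is no compact dependence, the two sets are homotopy equivalent. The bound $\sigma/\Lambda$ cannot be raised, either for existence with noncompact values or for the homotopy equivalence. For the unperturbed problem with arbitrary closed bounded values, we give a convergent iteration and an exact uniqueness criterion.

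**MSC:** 47J20; 47H04; 47H10; 49J40; 55M20

**Keywords:** quasi-variational inequality; set-valued contraction; nonconvex values; compact perturbation; homotopy type; positive reach

## 1 Introduction

Quasi-variational inequalities describe equilibria whose constraints depend on the unknown state. A common way to solve them is to write a projection equation and prove that it defines a contraction. For a $\gamma$-strongly monotone, $L$-Lipschitz operator, Noor and Oettli [1] did this under a smallness condition on the Lipschitz constant $\vartheta$ of the moving projection. Nesterov and Scrimali [2] relaxed the condition to $\vartheta<\gamma/L$. Wachsmuth [3] proved that this bound is sharp for unique solvability, and improved it for gradient operators and translated sets. Thakur and Postolache [4, Theorem 3.1] obtained existence for a wider problem, which contains a Hausdorff Lipschitz term $T$ with closed bounded values. Their theorem imposes smallness on every part of the problem and does not describe the solution set. Moreover, Lipschitz dependence of the projection fails for simple obstacle constraints [3, Section 2]. Other existence results use weak continuity of the constraints instead of smallness; see Kanzow and Steck [5].

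Contraction and compactness can be combined, as in the theorems of Krasnoselskii [6] and Browder [7]. For set-valued mappings, this requires more than the existence theorem of Nadler [8]. Ricceri [9] proved that the fixed point set of a convex-valued contraction is an absolute retract. Rybiński [10] selected such fixed points continuously in a parameter, which leads to a theorem of Krasnoselskii type. Górniewicz *et al.* [11] extended the retract theorem under an abstract selection property, and Semenov [12] extended it to paraconvex values under a smallness condition. The fixed point sets in these retract theorems are contractible, so they do not describe what happens when the values are, for example, finite sets, circles or tori.

We improve the theorem of [4] in two directions. We measure the nonconvexity of the values of $T$ by a number $\Lambda\ge1$, which can be taken to be $1$ for convex sets and for sets of uniformly positive reach. Let $\zeta$ be the Lipschitz constant of $T$ and $\sigma$ the modulus of the single-valued part, as in Assumption 2.1, and suppose that $\Lambda\zeta<\sigma$. First, we show that existence persists under compact perturbations of any size in all the data, including the constraints. Second, we show that the solution set carries the cohomology of a value of $T$, and has its homotopy type in the unperturbed case. Both conclusions can fail when $\Lambda\zeta>\sigma$. To our knowledge, this sharp bound and this description of the solution set are new. The existence theorem of [4] is recovered for arbitrary closed bounded values, together with a criterion for uniqueness.

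## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space. We write $CB(\mathcal H)$ for its nonempty closed bounded subsets and $\widehat H$ for the Hausdorff metric. For a nonempty closed convex set $C$, let $P_C$ be the projection and $N_C(u)$ the normal cone, which is empty when $u\notin C$. Thus $n\in N_C(u)$ if and only if $u=P_C(u+n)$.

Let $\Omega$ be a nonempty compact convex subset of a normed space, and let $J:\mathcal H\to\Omega$ be continuous. For each $p\in\Omega$, we are given mappings $A_p,g_p,h_p:\mathcal H\to\mathcal H$ and $T_p:\mathcal H\to CB(\mathcal H)$, and nonempty closed convex sets $K_p(x)\subset\mathcal H$. Put $A(x)=A_{Jx}(x)$, and define $g,h,T,K$ in the same way. Given $\rho>0$, the problem is to find $x\in\mathcal H$ and $w\in T(x)$ such that $g(x)\in K(x)$ and

$$\langle\rho(A(x)+w)+g(x)-h(x),\,z-g(x)\rangle\ge0\qquad\text{for all }z\in K(x).\tag{2.1}$$

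We denote the set of solutions $(x,w)$ by $\Sigma$. The following cases illustrate the formulation.

1. If $\Omega$ is a point, we call the problem *unperturbed* and omit $p$. This is the problem of [4]. There $z$ is restricted to the range of $h$, which is all of $\mathcal H$ under the hypotheses in Remark 3.1 below.
2. If also $g=h=I$ and $T=0$, we obtain the classical quasi-variational inequality considered in [2].
3. If $\Omega\subset\mathcal H$ and $A_p=A_0+p$, then $A=A_0+J$ is an arbitrary continuous perturbation of $A_0$ with relatively compact range.
4. The choice $K_p(x)=m(x)+C_p$ combines a translation of the constraint with a change of its shape.

Set $B_p=A_p+(g_p-h_p)/\rho$.

**Assumption 2.1** There are constants $L_B,L_g,\sigma,\zeta>0$ and $\nu>\vartheta\ge0$ such that the following hold for all $p\in\Omega$ and $x,y,z\in\mathcal H$. Here $\Delta x=y-x$, $\Delta B=B_p(y)-B_p(x)$ and $\Delta g=g_p(y)-g_p(x)$.

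(a) The mapping $g_p$ is onto, $\nu\|\Delta x\|\le\|\Delta g\|\le L_g\|\Delta x\|$, and $\|\Delta B\|\le L_B\|\Delta x\|$.

(b) $\|P_{K_p(y)}z-P_{K_p(x)}z\|\le\vartheta\|\Delta x\|$.

(c) $\langle\Delta B,\Delta g-m\rangle\ge\sigma\|\Delta x\|\,\|\Delta g-m\|$ whenever $\|m\|\le\vartheta\|\Delta x\|$.

(d) $\widehat H(T_p(y),T_p(x))\le\zeta\|\Delta x\|$.

(e) $B_p(x)$, $g_p(x)$, $P_{K_p(x)}z$ and $T_p(x)$ are continuous in $p$, the last for $\widehat H$.

Conditions (a)–(d) concern only a fixed $p$. In case 4, for instance, (b) holds with the Lipschitz constant of $m$, because $I-P_{C_p}$ is nonexpansive. The projections onto $C_p$ need only be pointwise continuous in $p$.

**Definition 2.1** Let $\Lambda\ge1$. We call $T$ *$\Lambda$-retractable* if, for some $R\in(0,\infty)$, there is a continuous mapping $\Pi$ on $\{(p,x,z):d(z,T_p(x))<R\}$ such that

$$\Pi(p,x,z)\in T_p(x),\qquad\|\Pi(p,x,z)-z\|\le\Lambda\,d(z,T_p(x)).\tag{2.2}$$

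This property can be checked on the individual values. Recall [13] that a closed set $C$ has *reach at least $R$* if each $z$ with $d=d(z,C)<R$ has a nearest point $c\in C$ and

$$\|z-c'\|^2\ge d^2+(1-d/R)\|c'-c\|^2\qquad(c'\in C).\tag{2.3}$$

Closed convex sets, finite sets and compact $C^2$ submanifolds have positive reach. Part (ii) below also permits reentrant corners. It is a Hilbert space form of the $\mu$-reach condition of Chazal *et al.* [14], and its proof adapts the usual flow argument for distance functions.

**Lemma 2.1** *Let Assumption 2.1 hold.*

(i) *If all the sets $T_p(x)$ have reach at least $R>0$, then $T$ is $1$-retractable.*

(ii) *Let $0<\mu\le1$ and $R>0$. Suppose that for each value $C=T_p(x)$ and each $z$ with $0<d(z,C)<R$, there are a unit vector $e$ and $\varepsilon>0$ such that*

$$\langle c-z,e\rangle\ge\mu\|c-z\|\quad\text{whenever }c\in C,\ \|c-z\|<d(z,C)+\varepsilon.\tag{2.4}$$

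*Then $T$ is $\Lambda$-retractable for every $\Lambda>1/\mu$.*

*Proof* By (d) and (e), $T_p(x)$ is jointly continuous in $(p,x)$.

(i) Let $\Pi$ be the nearest point mapping. If $z_n\to z$ and $C_n\to C$, the nearest point of $C_n$ to $z_n$ is within $o(1)$ of some $c_n'\in C$, and $\|z-c_n'\|\to d(z,C)$. Then $c_n'\to c$ by (2.3), which proves continuity.

(ii) Let $O=\{(p,x,z):0<d(z,T_p(x))<R\}$. Fix a point of $O$ and the corresponding $C,e,\varepsilon$. Suppose that $\|z'-z\|<\eta$, $\widehat H(C',C)<\eta$, $c'\in C'$ and $\|c'-z'\|<d(z',C')+\eta$. Choose $c\in C$ with $\|c-c'\|<\eta$. Then $\|c-z\|<d(z,C)+5\eta$. For sufficiently small $\eta$, it follows that

$$\langle c'-z',e\rangle\ge\mu\|c'-z'\|-4\eta\ge\Lambda^{-1}\|c'-z'\|.$$

A locally finite, locally Lipschitz partition of unity therefore gives a locally Lipschitz field $V:O\to\mathcal H$ with $\|V\|\le1$. At each point of $O$, it satisfies (2.4) for some $\varepsilon>0$, with $V$ and $\Lambda^{-1}$ in place of $e$ and $\mu$.

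Fix $p,x$, and solve $\dot z=V(p,x,z)$ on its maximal interval $[0,t^*)$. The function $\delta(t)=d(z(t),T_p(x))$ is Lipschitz. For every $c\in T_p(x)$ with $\|z(t)-c\|$ sufficiently close to $\delta(t)$,

$$\|z(t)+sV-c\|\le\|z(t)-c\|-\frac{s}{\Lambda}+\frac{s^2}{2\delta(t)}\qquad(s>0).$$

Taking the infimum over these $c$ gives $\delta'\le-1/\Lambda$ almost everywhere. Hence $t^*\le\Lambda\delta(0)$. The trajectory has a limit at $t^*$, and maximality forces this limit to lie in $T_p(x)$. Define $\Pi(p,x,z(0))$ to be the limit, and put $\Pi(p,x,z)=z$ for $z\in T_p(x)$.

Then (2.2) holds and gives continuity where $z\in T_p(x)$. At a point of $O$, choose $t<t^*$ with $\delta(t)$ small. Trajectories with nearby data exist up to time $t$ and are then close to $z(t)$. By (2.2), their limits are also close to $z(t)$. Thus $\Pi$ is continuous. □

We need three more lemmas. The first turns condition (b) into a monotonicity estimate.

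**Lemma 2.2** *Let $C,D$ be nonempty closed convex sets with $\|P_Cz-P_Dz\|\le\delta$ for all $z$. If $n_1\in N_C(u_1)$ and $n_2\in N_D(u_2)$, then*

$$\langle n_1-n_2,u_1-u_2\rangle\ge-\delta\|n_1-n_2\|.$$

*Proof* For $t>0$ we have $P_C(u_1+tn_1)=u_1$, so $P_D(u_1+tn_1)=u_1+e_t$ with $\|e_t\|\le\delta$. Monotonicity of $N_D$ gives

$$\langle t(n_1-n_2)-e_t,\,u_1-u_2+e_t\rangle\ge0.$$

Divide by $t$ and let $t\to\infty$. □

**Lemma 2.3** *Let $Y$ be a metric space, and let $Z(t,y)\subset\mathcal H$ for $(t,y)\in[0,1]\times Y$. Let $r$ be continuous on a set $U\subset[0,1]\times Y\times\mathcal H$, with $r(t,y,v)\in Z(t,y)$, and with $r(t,y,v)=v$ for $v\in Z(t,y)$. Suppose that, for some $\delta>0$,*

$$v\in Z(s,y),\quad|s-t|\le\delta\quad\Longrightarrow\quad(t,y,v)\in U.$$

*Put $\mathcal Z_t=\{(y,v):v\in Z(t,y)\}$. Then there is a homotopy equivalence $\mathcal Z_0\to\mathcal Z_1$ that preserves $y$.*

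*Proof* For $|s-t|\le\delta$, define $\theta_{t,s}:\mathcal Z_s\to\mathcal Z_t$ by $\theta_{t,s}(y,v)=(y,r(t,y,v))$. As $\tau$ runs from $s$ to $t$, the mappings $\theta_{s,\tau}\theta_{\tau,s}$ form a homotopy from the identity to $\theta_{s,t}\theta_{t,s}$. By symmetry, $\theta_{t,s}$ is a homotopy equivalence. Compose finitely many of these mappings. □

Throughout, $\check H^j$ denotes Čech cohomology over a fixed field. On metric spaces it is homotopy invariant, and a class that vanishes on a closed subset vanishes on a neighborhood of that subset. On absolute neighborhood retracts (ANRs) it agrees with singular cohomology $H^j$; see [15, Chapter 6]. The next lemma is a form of Dold's fixed point transfer [16]. We include a direct proof.

**Lemma 2.4** *Let $Y$ be a nonempty compact convex subset of a normed space, $C$ a nonempty ANR, and $\mathcal Z\subset Y\times\mathcal H$. Suppose that some homotopy equivalence $\Theta:Y\times C\to\mathcal Z$ preserves the first coordinate. Let $\phi:\mathcal Z\to Y$ be continuous, and put*

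$$X=\{(y,v)\in\mathcal Z:\phi(y,v)=y\}.$$

*Then $\check H^j(C)$ embeds in $\check H^j(X)$ for every $j\ge0$. In particular, $X\ne\emptyset$.*

*Proof* Since $Y$ is contractible, $\check H^j(\mathcal Z)\cong H^j(C)$. We show that restriction to $X$ is injective. Suppose that a nonzero class, corresponding to $c_0\in H^j(C)$, vanishes on $X$. As the coefficients form a field, $c_0$ is nonzero on some singular cycle. Hence there are a finite polyhedron $M$ and a continuous $\alpha:M\to C$ with $c_1=\alpha^*c_0\ne0$.

Put $\phi_1(y,m)=\phi(\Theta(y,\alpha(m)))$. The pullback of $c_1$ vanishes on $\{(y,m):\phi_1(y,m)=y\}$, and hence on an open neighborhood $U$ of this set in $Y\times M$. By compactness, $\|\phi_1(y,m)-y\|\ge\varepsilon>0$ outside $U$. A Schauder projection gives a continuous $\phi_2$ with $\|\phi_2-\phi_1\|<\varepsilon$ and values in a finite-dimensional compact convex set $Y'\subset Y$. Identify $Y'$ affinely with a subset of $\mathbb R^n$, $n\ge1$. On $W=\mathbb R^n\times M$ define

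$$\psi(y,m)=y-\phi_2(P_{Y'}y,m),\qquad V=\{(y,m):(P_{Y'}y,m)\in U\}.$$

The zero set $X'$ of $\psi$ lies in $V\cap(Y'\times M)$, and $c_1$ pulls back to zero on $V$.

Let $\omega$ generate $H^n(\mathbb R^n,\mathbb R^n\setminus\{0\})$. The pullback of $c_1$ to $W$ lifts to $H^j(W,V)$, and the open sets $V$ and $W\setminus X'$ cover $W$. Consequently,

$$\psi^*\omega\smile c_1=0\quad\text{in }H^{n+j}(W,W\setminus X').$$

Take a closed ball $D\supset Y'$ centered at $0$. On the pair $(\mathbb R^n,\mathbb R^n\setminus D)\times M$, the homotopy $y-s\phi_2(P_{Y'}y,m)$ joins the first projection to $\psi$. The restriction of our product to this pair is therefore $\omega\times c_1$. This is nonzero by the Künneth theorem, a contradiction. □

## 3 Existence results

We first eliminate the single-valued part of the problem.

**Lemma 3.1** *Let Assumption 2.1 hold. For each $p\in\Omega$ and $w\in\mathcal H$, the inclusion*

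$$-(B_p(x)+w)\in N_{K_p(x)}(g_p(x))\tag{3.1}$$

*has a unique solution $x=S_p(w)$. It is jointly continuous in $(p,w)$ and $\sigma^{-1}$-Lipschitz in $w$. The mapping $(x,w)\mapsto(Jx,w)$ is a homeomorphism of $\Sigma$ onto*

$$\{(p,w):w\in T_p(S_p(w)),\ p=J(S_p(w))\}.\tag{3.2}$$

*Proof* Fix the parameter and omit it. Let $y$ solve (3.1) with datum $w'$, and take any $x,u$ and $n\in N_{K(x)}(u)$. Put

$$e_1=B(x)+w'+n,\qquad e_2=g(x)-u,\qquad b=\Delta B+e_1.$$

Lemma 2.2 gives $\langle b,\Delta g+e_2\rangle\le\vartheta\|\Delta x\|\|b\|$. Choose $m$ with $\|m\|\le\vartheta\|\Delta x\|$ and $\langle b,m\rangle=\vartheta\|\Delta x\|\|b\|$. By (a) and (c),

$$(\sigma\|\Delta x\|-\|e_1\|)\,\|\Delta g-m\|\le\|e_2\|\,(L_B\|\Delta x\|+\|e_1\|),\tag{3.3}$$

where $\|\Delta g-m\|\ge(\nu-\vartheta)\|\Delta x\|$. If $x$ solves (3.1) with datum $w$, take $u=g(x)$ and $n=-B(x)-w$. Then $\sigma\|\Delta x\|\le\|w'-w\|$, which proves uniqueness and the Lipschitz estimate.

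For existence, replace $B$ by $B+\tau g$, $\tau\ge0$. Condition (c) persists because $\langle\Delta g,\Delta g-m\rangle\ge0$. For $\tau>0$, the modified inclusion is equivalent to

$$x=g^{-1}\bigl(P_{K(x)}(-(B(x)+w)/\tau)\bigr).$$

The right side has Lipschitz constant at most $(\vartheta+L_B/\tau)/\nu$, so a solution exists for large $\tau$. Suppose that the solution mapping $S^\tau$ is everywhere defined for some $\tau$. If $\tau'\ge0$ and $|\tau'-\tau|L_g<\sigma$, the contraction $x\mapsto S^\tau(w+(\tau'-\tau)g(x))$ yields a solution for $\tau'$. Finitely many such steps reach $\tau'=0$.

For continuity, let $x=S_p(w)$, $z=g_p(x)-B_p(x)-w$ and $q\to p$. Apply (3.3) with parameter $q$ to $w'=w$, $y=S_q(w)$, $u=P_{K_q(x)}z$ and $n=z-u$. By (e), $e_1,e_2\to0$. Either $\|\Delta x\|\le2\|e_1\|/\sigma$, or (3.3) gives

$$\sigma(\nu-\vartheta)\|\Delta x\|\le(2L_B+\sigma)\|e_2\|.$$

Thus $S_q(w)\to S_p(w)$, and joint continuity follows from the Lipschitz estimate.

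Finally, (2.1) means that (3.1) holds with $p=Jx$ and $w\in T_p(x)$. The inverse of the stated homeomorphism is $(p,w)\mapsto(S_p(w),w)$. □

We can now prove the main result. The successive approximations in Step 1 follow the method of [9–11], used here only near the fixed point set.

**Theorem 3.1** *Let Assumption 2.1 hold with $\zeta<\sigma$. Fix any $p_0\in\Omega$ and $x_0\in\mathcal H$, and put $C=T_{p_0}(x_0)$.*

(i) *If the problem is unperturbed, then $\Sigma\ne\emptyset$.*

(ii) *Let $\Omega$ and $J$ be arbitrary, and let $T$ be $\Lambda$-retractable. Suppose that $\Lambda\zeta<\sigma$, or that all the sets $T_p(x)$ are compact. Then $\Sigma\ne\emptyset$, and $\check H^j(C)$ embeds in $\check H^j(\Sigma)$ for every $j\ge0$.*

(iii) *If the problem is unperturbed, $T$ is $\Lambda$-retractable and $\Lambda\zeta<\sigma$, then $\Sigma$ is an ANR homotopy equivalent to $C$.*

*Proof* Put $k=\zeta/\sigma$. Each $T_p\circ S_p$ is a $k$-contraction into $CB(\mathcal H)$. Such a mapping has a fixed point by Nadler's theorem [8], so Lemma 3.1 gives (i).

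From now on, let $\Pi$ and $R$ be as in Definition 2.1. The set $C$ is a retract of its open $R$-neighborhood, and hence an ANR. In Steps 1–3 we assume that $k\Lambda<1$.

*Step 1: retractions onto the fixed point sets.* For $t\in[0,1]$, define

$$\xi(t,p,v)=(1-t)x_0+tS_p(v),\qquad F_{t,p}(v)=T_p(\xi(t,p,v)).$$

These mappings are jointly continuous and are $k$-contractions in $v$. Let $Z(t,p)$ be the fixed point set of $F_{t,p}$. Put $f(t,p,v)=d(v,F_{t,p}(v))$ and $U=\{f<R\}$. For $(t,p,v)\in U$, set

$$v_0=v,\qquad v_{n+1}=\Pi(p,\xi(t,p,v_n),v_n).$$

Since $v_{n+1}\in F_{t,p}(v_n)$,

$$f(t,p,v_{n+1})\le k\|v_{n+1}-v_n\|\le k\Lambda f(t,p,v_n).$$

The iteration is therefore well defined, and $\|v_{n+1}-v_n\|\le\Lambda R(k\Lambda)^n$. It converges uniformly on $U$ to a continuous mapping $r$ with $r(t,p,v)\in Z(t,p)$. Moreover, $r(t,p,v)=v$ when $v\in Z(t,p)$.

*Step 2: comparison with $C$.* If $v\in Z(s,p)$, then

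$$(1-k)\|v\|\le\widehat H(F_{s,p}(0),\{0\}).$$

The right side is bounded on the compact set $[0,1]\times\Omega$. Hence there is $M$ such that $\|S_p(v)-x_0\|\le M$ for all such $s,p,v$. It follows that $f(t,p,v)\le\zeta M|t-s|$. Lemma 2.3 gives a homotopy equivalence, preserving $p$, from

$$\mathcal Z_0=\{(p,v):v\in T_p(x_0)\}\quad\text{to}\quad\mathcal Z_1=\{(p,v):v\in T_p(S_p(v))\}.$$

The mapping $p\mapsto T_p(x_0)$ is uniformly continuous. Lemma 2.3 therefore also applies to the sets $T_{(1-t)p_0+tp}(x_0)$, with the retractions supplied by $\Pi$. Combining the two applications gives a homotopy equivalence $\Omega\times C\to\mathcal Z_1$ that preserves $p$.

*Step 3: the solution set.* Apply Lemma 2.4 on $\mathcal Z_1$ with $\phi(p,v)=J(S_p(v))$. Its set $X$ is (3.2), which proves (ii) when $k\Lambda<1$. If $\Omega$ is a point, then $\Sigma$ is homeomorphic to $\mathcal Z_1$. This space is homotopy equivalent to $C$ by Step 2, and is a retract of an open subset of $\mathcal H$ by Step 1. This proves (iii).

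*Step 4: compact values.* Now suppose that the values are compact, with no restriction on $\Lambda$. Write $F_p=T_p\circ S_p$. The mapping

$$Q\longmapsto\overline{\operatorname{conv}}\bigcup_{p\in\Omega,\ v\in Q}F_p(v)$$

is a $k$-contraction of the complete metric space of nonempty compact convex subsets of $\mathcal H$. Let $Q$ be its fixed point. If $v\in F_p(v)$, then

$$d(v,Q)\le\widehat H(F_p(v),F_p(P_Qv))\le k\,d(v,Q),$$

so $v\in Q$.

Put $Y=\Omega\times Q$. The sets $T_{(1-t)p_0+tp}(\xi(t,p,v))$ depend uniformly continuously on $(t,p,v)\in[0,1]\times Y$. Using $\Pi$ in Lemma 2.3, we obtain a homotopy equivalence, preserving $(p,v)$, from $Y\times C$ to

$$\mathcal Z=\{(p,v,w):(p,v)\in Y,\ w\in F_p(v)\}.$$

Apply Lemma 2.4 with $\phi(p,v,w)=(J(S_p(v)),w)\in Y$. Its set $X$ is homeomorphic to (3.2), which completes (ii). □

**Remark 3.1** Theorem 3.1 contains the existence theorem of [4]. The relaxed cocoercivity and Lipschitz hypotheses there give Lipschitz constants $\theta_g,\theta_h,\theta_A$ for $I-g$, $I-h$ and $I-\rho A$; see [4, (3.5)–(3.7)]. The parameter conditions of that theorem are used to obtain

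$$\vartheta+\theta_g+\theta_h+\theta_A+\rho\zeta<1,\tag{3.4}$$

which we take as its smallness hypothesis. Conditions (b) and (d) are also assumed there.

Under (3.4), $g$ and $h$ are onto and (a) holds with $\nu=1-\theta_g>\vartheta$. If $\|m\|\le\vartheta\|\Delta x\|$, then

$$2\langle\Delta g,\Delta g-m\rangle=\|\Delta g\|^2-\|m\|^2+\|\Delta g-m\|^2\ge2\sqrt{\nu^2-\vartheta^2}\,\|\Delta x\|\|\Delta g-m\|.$$

Also $\|\rho\Delta B-\Delta g\|\le(\theta_A+\theta_h)\|\Delta x\|$. Thus (c) holds with

$$\sigma=\frac{\sqrt{(1-\theta_g)^2-\vartheta^2}-\theta_h-\theta_A}{\rho}\ge\frac{1-\theta_g-\vartheta-\theta_h-\theta_A}{\rho}>\zeta.$$

Conditions (a) and (c) also cover the whole range of [2]. If $g=h=I$, and $A$ is $\gamma$-strongly monotone and $L$-Lipschitz with $\vartheta<\gamma/L$, one may take $\nu=1$ and $\sigma=(\gamma-\vartheta L)/(1+\vartheta)$.

**Corollary 3.1** *Let Assumption 2.1 hold with $\zeta<\sigma$, and let all the sets $T_p(x)$ have reach at least $R>0$. Then (2.1) is solvable for every continuous $J:\mathcal H\to\Omega$. It has at least $n$ solutions if some value has $n$ components. If $\check H^j(T_p(x))\ne0$ for some $p,x$, then $\Sigma$ has covering dimension at least $j$. In the unperturbed case, $\Sigma$ is homotopy equivalent to every $T(x)$.*

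*Proof* Use Lemma 2.1(i) and Theorem 3.1 with $\Lambda=1$. The count follows from degree $0$. The dimension bound holds because Čech cohomology vanishes above the covering dimension. □

**Remark 3.2** Parameters in a whole Banach space $E$ are allowed when the feasible points are bounded. Suppose that Assumption 2.1 holds for $p\in E$, and that $J:\mathcal H\to E$ is continuous and maps bounded sets to relatively compact sets. Suppose also that a closed ball $D$ contains every $x$ with $g_p(x)\in K_p(x)$ for some $p$. Replacing $J$ by $J\circ P_D$ leaves $\Sigma$ unchanged. Thus Theorem 3.1(ii) applies with $\Omega=\overline{\operatorname{conv}}\,J(D)$.

We next show that the bound $\sigma/\Lambda$ is optimal. In both examples, $g=h=I$, $K=\mathcal H$ and $\rho=1$.

**Theorem 3.2** (i) *For every $\Lambda\ge1$ and $\zeta>1/\Lambda$, there are data satisfying Assumption 2.1 with $\sigma=1$ such that $T$ is $\Lambda$-retractable and $\Sigma=\emptyset$. One can take $\Omega$ to be a planar disc, and $T_p$ to be independent of $p$ with bounded range.*

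(ii) *For every $\Lambda>1$ and $1/\Lambda<\zeta<1$, there is an unperturbed problem in $\mathbb R^2$ satisfying Assumption 2.1 with $\sigma=1$ such that $T$ is $\Lambda$-retractable with compact contractible values, but $\Sigma$ is not contractible.*

*Proof* (i) Let $\mathcal H=\mathbb C\times\ell^2$, regarded as a real Hilbert space. Let $\Omega$ be the closed unit disc, and $\mathbb T$ its boundary with arc distance $d_{\mathbb T}$.

For $0<\varepsilon<1$, the Kakutani-type mapping

$$\chi_0(z)=(\varepsilon(1-\|z\|),z_1,z_2,\dots)$$

sends the closed unit ball $\mathbb B$ of $\ell^2$ into itself and has no fixed point; see [17]. Hence $\chi(z)=\varepsilon\chi_0(P_{\mathbb B}(z/\varepsilon))$ has no fixed point, is $(1+\varepsilon)$-Lipschitz, and satisfies $\|\chi\|\le\varepsilon$. If $\Lambda=1$, take $A_p=I$ and $T(y,z)=\{(0,-\chi(z))\}$ with $1+\varepsilon\le\zeta$.

Suppose that $\Lambda>1$. Choose $L>0$ with $1/\zeta<\sqrt{1+L^2}<\Lambda$, and let $\varepsilon<L$. We use a Lipschitz variant of the classical fixed-point-free set-valued mappings of the disc [18]. For $p=re^{i\theta}$, $|\theta|\le\pi$, put

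$$G(p)=\begin{cases}\{-e^{i(\theta\pm3(1-r)|\theta|)}\},&2/3\le r\le1,\\ \{-e^{2i\theta}\}\cup\{-e^{it}:|t|\le(2-3r)\pi\},&1/3\le r\le2/3,\\ \mathbb T,&0\le r\le1/3.\end{cases}$$

The formulas agree on the common circles, and $r$, $e^{i\theta}$ and $|\theta|$ are Lipschitz for $r\ge1/3$. Thus $G$ is Hausdorff Lipschitz for $d_{\mathbb T}$, with some constant $c_G$. Also $G(p)=\{-p\}$ for $p\in\mathbb T$.

For $\tau\in[0,1]$, let $D(\tau,z)\subset\ell^2$ be the closed ball with center $(1-\tau)\chi(z)$ and radius $\pi L\tau$. Define

$$\tau(p,u)=1-\frac{d_{\mathbb T}(u,G(p))}{\pi},\qquad F(p,z)=\{(u,v):u\in\mathbb T,\ v\in D(\tau(p,u),z)\}.$$

These sets are nonempty, closed and uniformly bounded. We have

$$\widehat H(D(\tau,z),D(\tau',z))\le\pi(L+\varepsilon)|\tau-\tau'|,\tag{3.5}$$

so $F$ is $(L+\varepsilon)c_G$-Lipschitz in $p$.

To estimate the dependence on $z$, put $\delta=\|\chi(z)-\chi(z')\|$ and $L_1=L-\varepsilon$. Take $(u,v)\in F(p,z)$, and let $\tau=\tau(p,u)$. Move $u$ along a shortest arc toward $G(p)$ through a length $s\le\pi(1-\tau)$. This changes $\tau$ to $\tau'=\tau+s/\pi$. Since

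$$\|v-(1-\tau')\chi(z')\|\le\pi L\tau+(\tau'-\tau)\varepsilon+(1-\tau')\delta,$$

we obtain

$$d(v,D(\tau',z'))\le\max\{0,(1-\tau')\delta-L_1s\}.$$

Choose $s=\min\{L_1\delta/(1+L_1^2),\,\pi(1-\tau)\}$. In either case the last distance is at most $\delta/(1+L_1^2)$. Therefore $d((u,v),F(p,z'))\le\delta/\sqrt{1+L_1^2}$, and the same holds with $z,z'$ exchanged.

For $N>1$ and $x=(y,z)$, set

$$Jx=P_\Omega(y/N),\qquad A_p(x)=x-((N-1)p,0),\qquad T_p(x)=-F(Jx,z).$$

Conditions (a)–(c) and (e) hold with $\nu=\sigma=1$ and $\vartheta=0$. The Lipschitz constant of $T_p$ is at most

$$\frac{1+\varepsilon}{\sqrt{1+(L-\varepsilon)^2}}+\frac{(L+\varepsilon)c_G}{N},$$

which is less than $\zeta$ for small $\varepsilon$ and large $N$.

We check retractability for $F$; a change of sign then gives it for $T$. Let $(u_0,v_0)$ be at distance less than $R<1/2$ from $F(p,z)$, and put $\hat u=u_0/|u_0|$. Send $(u_0,v_0)$ to

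$$\bigl(\hat u,\,P_{D(\tau(p,\hat u),z)}v_0\bigr)\in F(p,z).$$

This mapping is continuous in all variables. Let $(u,v)\in F(p,z)$ be at distance less than $R$ from $(u_0,v_0)$, and put $a=|u_0|^{1/2}|\hat u-u|$. Then

$$|u_0-u|^2=(|u_0|-1)^2+a^2,\qquad d_{\mathbb T}(\hat u,u)\le c_Ra,$$

where $c_R\to1$ as $R\to0$. By (3.5), the squared displacement of $(u_0,v_0)$ is at most

$$(|u_0|-1)^2+\bigl(\|v_0-v\|+(L+\varepsilon)c_Ra\bigr)^2\le\bigl(1+(L+\varepsilon)^2c_R^2\bigr)\|(u_0,v_0)-(u,v)\|^2.$$

Taking the infimum over $(u,v)$ shows that $T$ is $\Lambda$-retractable for small $\varepsilon$ and $R$.

Finally, a solution would satisfy $(u,z)\in F(Jx,z)$, where $u=y-(N-1)Jx$. If $|y|>N$, then $|u|>1$, which is impossible. If $|y|\le N$, then $u=Jx\in\mathbb T$. Hence $\tau(Jx,u)=0$ and $z=\chi(z)$, which is again impossible.

(ii) Put $L=\sqrt{\Lambda^2-1}$ and $\ell=\Lambda\zeta>1$. For $|s|\le\ell$, let

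$$C_s=\{(y,t):|y|\le3\ell/L,\ -2\ell\le t\le\min\{2\ell,s+L|y|\}\}.$$

Each $C_s$ is compact and deforms onto its lower edge. If $s<s'$, then $C_s\subset C_{s'}$. Take $(y,t)\in C_{s'}\setminus C_s$, with $y\ge0$ by symmetry, and project it orthogonally onto the line through $(0,s)$ of slope $L$. The image has height between $s$ and $t$, so it belongs to $C_s$. The distance moved is at most $(s'-s)/\Lambda$. Thus $\widehat H(C_s,C_{s'})\le|s-s'|/\Lambda$.

Set $A=I$, $\psi(t)=\ell P_{[-1,1]}t$ and $T(y,t)=-C_{\psi(t)}$. Then $T$ is $\zeta$-Lipschitz. To retract $(y,t)$ onto $C_s$, project $y$ to $\bar y\in[-3\ell/L,3\ell/L]$, and then project $t$ onto the vertical section over $\bar y$. This is continuous in $(s,y,t)$. For every $(y',t')\in C_s$, the squared displacement is at most

$$|y-\bar y|^2+(|t-t'|+L|\bar y-y'|)^2\le\Lambda^2\|(y,t)-(y',t')\|^2.$$

So $T$ is $\Lambda$-retractable.

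The set $\Sigma$ is homeomorphic to

$$\{(y,t):|y|\le3\ell/L,\ |t|\le2\ell,\ t-\psi(t)\le L|y|\}.$$

It contains the boundary of $[-3\ell/L,3\ell/L]\times[-2\ell,0]$ and omits the interior point $(0,-1)$. Hence it is not contractible. □

## 4 Iterative algorithm and convergence

In this section the problem is unperturbed, Assumption 2.1 holds, and $k=\zeta/\sigma<1$. The values of $T$ are arbitrary nonempty closed bounded sets. We locate a solution accurately enough to distinguish it from a known one. The search direction is adapted from the pursuit law of Dorothy *et al.* [19], which confines an evader to a neighborhood of an Apollonius circle. Each step requires one evaluation of the mapping $S$ of Lemma 3.1.

**Algorithm 1** Choose $0<\varepsilon\le1$, $v_0\in\mathcal H$ and $w_0\in T(S(v_0))$. Put

$$\lambda=1+\varepsilon,\qquad\eta=\varepsilon k\|w_0-v_0\|,\qquad\tau=(1-k^2)\varepsilon/100.$$

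Stop if $b_n=w_n-v_n$ vanishes. Otherwise set

$$a_n=w_n-w_0-k^2(v_n-v_0),\qquad u_n=\frac{a_n}{\sqrt{\|a_n\|^2+\eta^2}},\qquad e_n=\frac{b_n}{\|b_n\|},$$

$$t_n=\tau\min\{\eta,\|b_n\|\},\qquad v_{n+1}=v_n+t_n\frac{ku_n+\lambda e_n}{\|ku_n+\lambda e_n\|}.$$

Choose $w_{n+1}\in T(S(v_{n+1}))$ with $\|w_{n+1}-w_n\|\le k(1+\tau)t_n$.

The last choice is possible because $T\circ S$ is a $k$-contraction.

**Theorem 4.1** *Under the assumptions of this section, $(S(v_n),w_n)$ terminates at, or converges strongly to, a solution $(x^*,w^*)$ of (2.1) satisfying*

$$\left\|w^*-v_0-\frac{w_0-v_0}{1-k^2}\right\|\le\frac{(1+2\varepsilon)k}{1-k^2}\|w_0-v_0\|.\tag{4.1}$$

*Proof* We may assume that $b_0\ne0$. Put

$$\Phi_n=\sqrt{\|a_n\|^2+\eta^2}+\lambda k\|b_n\|.$$

We have $\|a_{n+1}-a_n\|\le3kt_n$ and $\|b_{n+1}-b_n\|\le3t_n$. Concavity of the square root gives

$$\begin{aligned}\Phi_{n+1}-\Phi_n&\le\langle u_n+\lambda ke_n,w_{n+1}-w_n\rangle-k\langle ku_n+\lambda e_n,v_{n+1}-v_n\rangle+\frac{9k^2t_n^2}{2\eta}+\frac{9\lambda kt_n^2}{2\|b_n\|}\\ &\le-kt_n\bigl(\|ku_n+\lambda e_n\|-\|u_n+\lambda ke_n\|-17\tau\bigr).\end{aligned}$$

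Both norms in the last line are at most $3$. The difference of their squares is

$$(1-k^2)(\lambda^2-\|u_n\|^2)\ge200\tau.$$

Hence $\Phi_{n+1}\le\Phi_n-16k\tau t_n$.

If the algorithm does not stop, then $\sum t_n<\infty$. Thus $v_n$ and $w_n$ converge, and $b_n\to0$. In either case we obtain a common final value or limit $w^*$. The graph of $T\circ S$ is closed, so $(S(w^*),w^*)\in\Sigma$. Finally, $\|a_n\|\le\Phi_0=(1+2\varepsilon)k\|b_0\|$, which gives (4.1). □

The relation between uniqueness of a fixed point and the size of the corresponding value was studied by Saint Raymond [20]. For (2.1) we obtain the following criterion.

**Corollary 4.1** *Under the assumptions of this section, let $(\bar x,\bar w)\in\Sigma$. It is the only solution if and only if $T(\bar x)=\{\bar w\}$. It is isolated in $\Sigma$ if and only if $\bar w$ is isolated in $T(\bar x)$.*

*Proof* Given $w_0\in T(\bar x)\setminus\{\bar w\}$, start Algorithm 1 at $v_0=\bar w$, with $(1+2\varepsilon)k<1$. By (4.1), the resulting solution satisfies

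$$0<\|w^*-\bar w\|<\frac{2\|w_0-\bar w\|}{1-k^2}.$$

Conversely, any other solution $(x,w)$ has $w\ne\bar w$ and $d(w,T(\bar x))\le k\|w-\bar w\|$. So some $w_0\in T(\bar x)$ satisfies $\|w_0-w\|<\|w-\bar w\|$, and then $0<\|w_0-\bar w\|<2\|w-\bar w\|$. Since $S$ is Lipschitz, both assertions follow. □

## 5 Conclusion

Under Assumption 2.1, problem (2.1) with a $\Lambda$-retractable set-valued term remains solvable under compact perturbations of any size when $\zeta<\sigma/\Lambda$. For compact values, $\zeta<\sigma$ suffices. In both cases the solution set carries the cohomology of the values of $T$. In the unperturbed case with $\zeta<\sigma/\Lambda$, it has their homotopy type. Theorem 3.2 shows that the bound $\sigma/\Lambda$ cannot be raised. Letting $\Lambda\to\infty$ there shows that, for arbitrary closed bounded values, no positive bound on $\zeta/\sigma$ ensures solvability of the perturbed problem. We have not treated the equality $\Lambda\zeta=\sigma$, except as covered by the results for $\zeta<\sigma$, and our algorithm applies only to the unperturbed problem.

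## References

1. Noor, MA, Oettli, W: On general nonlinear complementarity problems and quasi-equilibria. Matematiche **49**, 313–331 (1994)
2. Nesterov, Y, Scrimali, L: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. **31**, 1383–1396 (2011)
3. Wachsmuth, G: Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. arXiv:1909.02934
4. Thakur, BS, Postolache, M: Existence and approximation of solutions for generalized extended nonlinear variational inequalities. J. Inequal. Appl. **2013**, 590 (2013)
5. Kanzow, C, Steck, D: Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods. arXiv:1810.00406
6. Krasnoselskii, MA: Two remarks on the method of successive approximations. Usp. Mat. Nauk **10**, 123–127 (1955)
7. Browder, FE: Fixed point theorems for nonlinear semicontractive mappings in Banach spaces. Arch. Ration. Mech. Anal. **21**, 259–269 (1966)
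8. Nadler, SB: Multi-valued contraction mappings. Pac. J. Math. **30**, 475–488 (1969)
9. Ricceri, B: Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes. Atti Accad. Naz. Lincei Rend. **81**, 283–286 (1987)
10. Rybiński, LE: An application of the continuous selection theorem to the study of the fixed points of multivalued mappings. J. Math. Anal. Appl. **153**, 391–396 (1990)
11. Górniewicz, L, Marano, SA, Ślosarski, M: Fixed points of contractive multivalued maps. Proc. Am. Math. Soc. **124**, 2675–2683 (1996)
12. Semenov, PV: The structure of the set of fixed points of paraconvex-valued contractions. Proc. Steklov Inst. Math. **212** (1996)
13. Poliquin, RA, Rockafellar, RT, Thibault, L: Local differentiability of distance functions. Trans. Am. Math. Soc. **352**, 5231–5249 (2000)
14. Chazal, F, Cohen-Steiner, D, Lieutier, A: A sampling theory for compact sets in Euclidean space. Discrete Comput. Geom. **41**, 461–479 (2009)
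15. Spanier, EH: Algebraic Topology. McGraw-Hill, New York (1966)
16. Dold, A: The fixed point transfer of fibre-preserving maps. Math. Z. **148**, 215–244 (1976)
17. Goebel, K, Kirk, WA: Topics in Metric Fixed Point Theory. Cambridge University Press, Cambridge (1990)
18. Strother, WL: On an open question concerning fixed points. Proc. Am. Math. Soc. **4**, 988–993 (1953)
19. Dorothy, M, Maity, D, Shishika, D, Von Moll, A: One Apollonius circle is enough for many pursuit-evasion games. arXiv:2111.09205
20. Saint Raymond, J: Multivalued contractions. Set-Valued Anal. **2**, 559–571 (1994)
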